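\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\NFE}{\mathrm{NFE}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hY}{\widehat Y}
\newcommand{\hJ}{\widehat J}
\newcommand{\hy}{\widehat y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\sM}{\mathsf M}

\title{AREX-R: Sampling a Learned Flow Without Discretization Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Lim and Erichson bound the Wasserstein error of their flow matching sampler AREX by $O(h^p+\rho h)$ plus a startup term. Here $h$ is the step size, $\rho$ is the stage position, and the neural residual has $p$ time derivatives along trajectories. We show that this error can be removed entirely. Let $p\ge2$, suppose that the time regularity holds along each trajectory, and let the Jacobian of the residual be $\alpha$-H\"older. If $\alpha>2/(2p+1)$, a rejection step turns AREX into an \emph{exact} sampler for the law of the learned ODE. It uses only forward evaluations of the network, and their expected number is finite and comparable to the cost of one solve at inverse polynomial accuracy in the dimension. The threshold is sharp: for $\alpha\le2/(2p+1)$, no exact sampler has bounded expected cost. Below the threshold we determine the complexity in total variation up to logarithms. Under the original Lipschitz hypothesis, we show that $N^{-p-1/2}$ is the optimal Wasserstein error with $N$ evaluations.
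\end{abstract}

\section{Introduction}

A flow matching model \cite{lipman} produces a sample by carrying Gaussian noise along a learned ODE. The ODE is solved numerically, so the law of the output differs from the law $q_T^\theta$ that the model defines. The price of reducing this difference is measured by the number of function evaluations (NFE) of the network.

The sampler AREX of Lin, Lim and Erichson \cite{arex} integrates a moment-matched affine field in closed form and treats the remaining residual by a $p$-step Adams--Bashforth (AB) rule. The network is evaluated a fraction $\rho$ of the way into each step. Suppose that the residual is Lipschitz in space, and that its value and $p$-th derivative along trajectories are bounded in $L^2$ by $M_0$ and $M_p$. The main theorem of \cite{arex} gives
\begin{equation}\label{eq:source}
W_2(\widehat q_T,q_T^\theta)\lesssim \mathcal A_{\rm start}+M_ph^p+\rho hM_0,
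\end{equation}
where $\mathcal A_{\rm start}$ is a startup error.

Two lines of work go beyond bounds of this type. Randomized ODE solvers gain half an order, and no method that approximates trajectories can gain more \cite{kacewicz,heinrich,daun,adams}. High-accuracy diffusion samplers have cost polylogarithmic in the inverse accuracy \cite{gcs,ccdr,settling}. Their guarantees use the structure of the true score and contain a score error term, so they do not describe the law of a general learned ODE. This leaves the following question.
\begin{center}
\fbox{\parbox{0.86\textwidth}{\centering Can the law of a learned flow be sampled with no discretization error at finite cost, and how much regularity does this require?}}
\end{center}

Our starting point is that an accurate numerical solver is the exact flow composed with a map close to the identity. That map distorts the source distribution only slightly, and rejection sampling can undo the distortion. The acceptance probability cannot be computed from finitely many evaluations. We show that a coin with exactly this probability can nevertheless be tossed at finite expected cost. We call the resulting sampler AREX-R. The paper makes three contributions.
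\begin{itemize}
\item \textbf{Method.} AREX-R takes its proposals from AREX-AB$p$ and accepts them with probability at least $e^{-2}$. It needs no Jacobians, density values or retraining.
\item \textbf{Upper bounds.} For $p\ge 2$ and an $\alpha$-H\"older Jacobian with $\alpha>2/(2p+1)$, the right side of \eqref{eq:source} can be replaced by zero (Theorem~\ref{thm:exact}).
\item \textbf{Lower bounds.} The threshold $2/(2p+1)$ is sharp against all adaptive randomized samplers, including at the critical value. Under the hypotheses of \eqref{eq:source} alone, the optimal Wasserstein order is $p+\frac12$ (Proposition~\ref{prop:order} and Theorem~\ref{thm:lower}).
\end{itemize}

\section{AREX-R: Affine--Residual Integration with Rejection}\label{sec:method}

\subsection{The learned dynamics}

We use the decomposition of \cite{arex}. Let $m_1$ and $\Sigma_1$ be the target mean and covariance in $\mathbb R^d$. Fix $T\in(0,1]$, with $T<1$ if $\Sigma_1$ is singular, and put
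\[
\Sigma_t=(1-t)^2I+t^2\Sigma_1,\qquad K_t=\bigl(t\Sigma_1-(1-t)I\bigr)\Sigma_t^{-1},\qquad F(t,s)=\Sigma_t^{1/2}\Sigma_s^{-1/2}.
\]
Then $F$ is the propagator of $K_t$. After subtracting $tm_1$ from the state, the learned ODE is
\begin{equation}\label{eq:ode}
\dot y=K_ty+R(t,y),\qquad y(0)=X\sim\mathcal N(0,I_d).
\end{equation}
One evaluation of the residual $R$ costs one NFE. We always assume that $R$ is continuous, and $L$-Lipschitz in $y$. Let $\Phi_t$ be the flow map and $G(t;x)=R(t,\Phi_t(x))$. The translation by $Tm_1$ affects none of our results, so we write $q_T^\theta$ for the law of $\Phi_T(X)$.

\subsection{Two multistep schemes}

Let $h=T/N$, $t_n=nh$ and $\hy_0=x$. On step $n$, a polynomial $P_n$ of degree less than $p$ defines the curve
\[
Y_n(t)=F(t,t_n)\hy_n+\int_{t_n}^tF(t,\tau)P_n(\tau)\,d\tau .
\]
The step makes one evaluation, $g_n=R(u_n,Y_n(u_n))$, at the time $u_n=t_n+\rho_nh$ with $\rho_n\in[0,1)$.

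The \emph{plain scheme} is AREX-AB$p$ with $\rho_n=0$. Here $g_n=R(t_n,\hy_n)$, the polynomial $P_n$ interpolates $(u_k,g_k)$ for $k=n,\dots,n-p+1$, and $\hy_{n+1}=Y_n(t_{n+1})$. For $t$ in step $n$ we write $\hY_t(x)=Y_n(t)$ and $\widehat G_t(x)=P_n(t)$.

In the \emph{staged scheme}, $P_n$ interpolates $(u_k,g_k)$ for $k=n-1,n-3,\dots,n-2p+1$. Skipping every other node keeps the nodes at least $h$ apart. The update is
\begin{equation}\label{eq:staged}
\hy_{n+1}=Y_n(t_{n+1})+hF(t_{n+1},u_n)\bigl(g_n-P_n(u_n)\bigr).
\end{equation}

Both schemes start with $P_n=Q^{(p)}$ for $n<2p$. Here $Q^{(0)}=0$, and $Q^{(j+1)}$ interpolates
\[
t\mapsto R\Bigl(t,\;F(t,0)x+\int_0^tF(t,\tau)Q^{(j)}(\tau)\,d\tau\Bigr)
\]
at $t_0,\dots,t_{p-1}$. Each scheme thus costs $N+p^2$ evaluations. Each can be run on any subinterval of $[0,T]$, forward or backward in time.

\subsection{Correcting the law of the output}

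Write $B_s$ for the closed ball of radius $s$ about the origin. If $S\sim\chi_{d+2}$, a uniform point of $B_S$ is standard Gaussian. It therefore suffices to sample the image under $\Phi_T$ of the uniform law on $B_S$.

The output of the plain scheme can be written as
\[
\hY_T(x)=\Phi_T(z(x)),\qquad z:=\Phi_T^{-1}\circ\hY_T .
\]
We draw $x$ uniformly from a slightly larger ball and accept with probability proportional to $\mathbf 1\{|z(x)|\le S\}\det Dz(x)$. The accepted $z(x)$ is then uniform on $B_S$. By Liouville's formula,
\begin{equation}\label{eq:liouville}
\det Dz(x)=\exp\int_0^T\tr\Lambda_t\,dt,\qquad
\Lambda_t:=D\widehat G_t(x)\,D\hY_t(x)^{-1}-DR\bigl(t,\Phi_t(z(x))\bigr),
\end{equation}
where $D$ is the spatial derivative. Algorithm~\ref{alg} tosses the required coin using a bounded unbiased estimator of the diagonal entries of $\Lambda_t$. The point $z(x)$ is never computed exactly.

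\begin{algorithm}[h]
\caption{AREX-R. The parameters and subroutines are specified in App.~\ref{app:exact}.}\label{alg}
\begin{algorithmic}[1]
\STATE draw $S\sim\chi_{d+2}$ and choose $N_0$ by \eqref{eq:params}
\REPEAT
\STATE draw $x$ uniformly from $B_{(1+1/d)S}$ and compute $\hY_T(x)$ with $N_0$ plain steps
\STATE \emph{boundary test:} solve backward from $\hY_T(x)$ on finer and finer grids until it is certain whether $|z(x)|\le S$; pass if so
\STATE \emph{volume test:} run a $\mathrm{Poisson}(2T)$ number of independent trials, and pass if all succeed. A trial draws $t\in[0,T]$ and $i\in\{1,\dots,d\}$ uniformly, draws $\Xi\in[-1,1]$ with mean $d\,(\Lambda_t)_{ii}$, and succeeds with probability $(1+\Xi)/2$
\UNTIL{both tests pass}
\RETURN $\hY_T(x)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

The results fall under three principles, and all proofs are in App.~\ref{app:proofs}. We work in the oracle model: evaluations of $R$ are exact and are the only cost. Computation on values already obtained, including integration and sampling, is free.

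Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\Sigma_1$, let $\sigma_\lambda(t)^2=(1-t)^2+t^2\lambda$, and set
\[
\kappa=\sqrt{1+\lambda_{\max}},\qquad
\bar\kappa=\max\Bigl\{\kappa,\ \max_{t\le T}\sigma_{\lambda_{\min}}(t)^{-1}\Bigr\},\qquad
\alpha_*=\frac2{2p+1}.
\]
The constants $C,c>0$ depend only on $p$ and, when it is present, on $\alpha$. The letter $A$ denotes a quantity of the form $C(\bar\kappa e^L)^C$. All three may change from line to line.

\subsection{Principle I: Use the stage to cancel quadrature error}

We begin with the hypothesis of \cite{arex}.

\begin{assumption}\label{as:L2}
The map $t\mapsto G(t;X)$ belongs to $C^p([0,T];L^2)$. We put
\[
M=\sup_t\|\partial_t^pG(t;X)\|_{L^2}+L^p\sup_t\|G(t;X)\|_{L^2}.
\]
\end{assumption}

\begin{proposition}[Order of the two schemes]\label{prop:order}
Let $p\ge1$, let Assumption~\ref{as:L2} hold, and let $N\ge C(\kappa+L)$. The plain scheme, and the staged scheme with any deterministic $\rho_n$, satisfy
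\[
W_2(\widehat q_T,q_T^\theta)\le C\kappa e^{CL}MN^{-p}.
\]
With independent uniform $\rho_n$, the staged scheme satisfies
\[
W_2(\widehat q_T,q_T^\theta)\le C\kappa e^{CL}MN^{-p-1/2}.
\]
\end{proposition}

Compared with \eqref{eq:source}, the startup and first-order terms are gone, and the propagator gain $\kappa$ no longer enters the exponential. The exponent $p+\frac12$ and the randomized correction in \eqref{eq:staged} are known in numerical analysis \cite{heinrich,daun,adams}, and we do not claim them. We include the proof because the exact sampler uses a pathwise form of it.

\subsection{Principle II: Correct the law instead of the trajectory}

For trajectories, the order $p+\frac12$ cannot be improved even if $R$ depends only on $t$, since the problem then contains numerical integration. For laws, a small amount of spatial regularity removes the barrier.

\begin{assumption}\label{as:holder}
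For some $\alpha\in(0,1]$ and $H\ge1$, each $R(t,\cdot)$ is differentiable with
\[
\|DR(t,y)-DR(t,y')\|\le H|y-y'|^\alpha .
\]
For each $x$, the map $G(\cdot\,;x)$ is $C^p$, and
\[
\sup_t|\partial_t^pG(t;x)|+L^p\sup_t|G(t;x)|\le\sM(|x|).
\]
Here $\sM\ge1$ is nondecreasing and $\overline M:=\E\,\sM(2S+1)<\infty$ for $S\sim\chi_{d+2}$. The sampler knows $p,\alpha,L,H$ and $\sM$.
\end{assumption}

For example, the regularity holds with $\alpha=1$ and polynomial $\sM$ if the derivatives of $R$ up to order $p$ are continuous and of polynomial growth, and its first two spatial derivatives are bounded.

\begin{theorem}[Exact sampling of the learned law]\label{thm:exact}
Let $p\ge2$, let Assumption~\ref{as:holder} hold, and put $N_*=\bigl(d^{1+1/\alpha}H^{1/\alpha}\,\overline M\bigr)^{1/p}$.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_*$, then AREX-R stops almost surely, and
\[
W_2(\widehat q_T,q_T^\theta)=0,\qquad \E[\NFE]\le AN_* .
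\]
\item[(ii)] If $\alpha\le\alpha_*$ and $0<\varepsilon<\frac12$, a truncated version of AREX-R satisfies
\[
\TV(\widehat q_T,q_T^\theta)\le\varepsilon,\qquad
\E[\NFE]\le AN_*\,\varepsilon^{-(\alpha_*/\alpha-1)}\log^2(1/\varepsilon).
\]
\end{enumerate}
\end{theorem}

For the rules AB2 and AB3 used in \cite{arex}, part (i) requires $\alpha>2/5$ and $\alpha>2/7$ respectively. If $\alpha=1$, the parameters $\bar\kappa,L,H$ are bounded and $\overline M=O(\sqrt d)$, an exact sample costs $O(d^{5/(2p)})$ evaluations on average.

The threshold comes from the cost of $\Xi$. With probability about $2^{-k}$, the estimator needs $DR$ to accuracy $2^{-k}$, and hence the position to accuracy $2^{-k/\alpha}$. A solver of order $p+\frac12$ supplies this at cost about $2^{k\alpha_*/\alpha}$, so the expected cost is finite when $\alpha>\alpha_*$. However, a randomized solver sometimes fails, and an uncorrected failure would destroy exactness. We handle this by occasionally running a much finer deterministic solve. That solve identifies a small set containing \emph{every} bad choice of stages, and the contribution of this set is then subtracted exactly.

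\subsection{Principle III: Spatial regularity decides what is possible}

Let $\mathcal C_{p,\alpha}$ be the class of problems with $\Sigma_1=I_d$ and $T=1$ that satisfy Assumption~\ref{as:holder} with $L=H=1$ and $\sM\equiv1$. For $\alpha=0$ we drop the H\"older condition. A sampler may be any adaptive randomized algorithm. Its \emph{cost} is the supremum of $\E[\NFE]$ over the class.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $p,d\ge1$ and $0\le\alpha\le\alpha_*$. The following hold for all sufficiently small $\varepsilon>0$, even if a query at time $t$ returns the whole function $R(t,\cdot)$.
\begin{enumerate}
\item[(i)] A sampler with $W_1(\widehat q_T,q_T^\theta)\le\varepsilon$ on $\mathcal C_{p,\alpha}$ has cost at least
\[
c\,\varepsilon^{-(\alpha_*-\alpha)/(1+\alpha)}\bigl(1+\alpha\log(1/\varepsilon)\bigr)^{-1/(2p+1)}.
\]
\item[(ii)] If $\alpha>0$, a sampler with $\TV(\widehat q_T,q_T^\theta)\le\varepsilon$ on $\mathcal C_{p,\alpha}$ has cost at least
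\[
c\,\varepsilon^{-(\alpha_*/\alpha-1)}\bigl(\log(1/\varepsilon)\bigr)^{-1/(2p+1)}.
\]
\item[(iii)] If $p\ge2$, every sampler that is exact on $\mathcal C_{p,\alpha}$ has infinite cost.
\end{enumerate}
\end{theorem}

Problems in $\mathcal C_{p,0}$ satisfy Assumption~\ref{as:L2} with $M\le2$, and $W_1\le W_2$. So (i) with $\alpha=0$ shows that $N^{-p-1/2}$ is the optimal Wasserstein rate under the hypotheses of \cite{arex}. Part (ii) matches the dependence on $\varepsilon$ in Theorem~\ref{thm:exact}(ii) up to logarithms. Part (iii) and Theorem~\ref{thm:exact}(i) give a dichotomy.

\begin{corollary}[Sharp threshold]
Let $p\ge2$ and $\alpha\in[0,1]$. In every dimension, $\mathcal C_{p,\alpha}$ admits an exact sampler of finite cost if and only if $\alpha>2/(2p+1)$.
\end{corollary}

\section{Conclusion}

The discretization error in \eqref{eq:source} can be removed at finite expected cost precisely when the H\"older exponent of the Jacobian exceeds $2/(2p+1)$, for $p\ge2$. Exactness uses more than \cite{arex} assumes. Theorem~\ref{thm:lower} shows that the H\"older condition is necessary. We do not know whether the pointwise bound $\sM$ can be replaced by an $L^2$ bound, and our exact sampler does not cover $p=1$. The results concern evaluation counts in exact arithmetic. We report no experiments and make no claim about very small budgets.

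\appendix
\section*{Appendix}
\section{Related Work}

\paragraph{Randomized ODE solvers.}
The gain of half an order and its optimality for trajectories are developed in \cite{kacewicz,heinrich,daun}. Randomized Adams methods that predict the state at a random node from the interpolating polynomial appear in \cite{adams}, and our staged scheme is of this type. Trajectory lower bounds use bumps with random signs, an idea that goes back to Bakhvalov. By Theorem~\ref{thm:exact}, such instances alone are easy to sample. Our lower bound first writes a fine ripple into the density and then uses the bumps to hide its phase.

\paragraph{High-order and high-accuracy generative samplers.}
Polynomial rates for high-order probability flow solvers are proved in \cite{hhl,lzwc}, and polylogarithmic dependence on the accuracy in \cite{gcs,ccdr,settling}. These works compare the output with a data distribution under a score accuracy hypothesis. Like \cite{arex}, we compare it with the law of the learned ODE, and we make no such hypothesis. Exact finite-step sampling for Gaussian targets is obtained in \cite{levy}. The lower bounds of \cite{xp,settling} concern the dimension and exploit score errors, whereas ours concern the accuracy and hold for an exact oracle.

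\paragraph{Exact simulation.}
The closest work in spirit is the exact simulation of diffusions \cite{br,bz,bjl,ccrz}, which relies on the driving Brownian motion. Equation \eqref{eq:ode} has no such noise. We borrow several tools. The Poisson acceptance test goes back to \cite{br}, and we use it in the form of \cite{ccdr}. Refining a comparison until it is decided is the series method of \cite{devroye}. Randomized telescoping sums are from \cite{rg}, and multilevel ideas were brought to exact simulation in \cite{bz}. Stochastic estimation of the trace in Liouville's formula is used in \cite{ffjord}. To our knowledge, exact sampling for general flows, its sharp threshold, and the removal of solver failures by occasional certification are new.

\section{Proofs and Details of the Main Results}\label{app:proofs}

\paragraph{Weights.}
The eigenvalues of $K_t$ are
\[
k_\lambda(t)=\frac{t\lambda-(1-t)}{\sigma_\lambda(t)^2}=(\log\sigma_\lambda)'(t),
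\]
and they are nondecreasing in $\lambda$. The function $\sigma_\lambda$ decreases from $1$ to $\sqrt{\lambda/(1+\lambda)}$ and then increases to $\sqrt\lambda$. Since $1-t\le\sigma_\lambda$ and $t\sqrt\lambda\le\sigma_\lambda$, we have $-1/\sigma_\lambda\le k_\lambda\le\sqrt\lambda/\sigma_\lambda\le\sqrt{1+\lambda}$. Hence $\omega(t)=\exp\int_0^t\max(k_{\lambda_{\max}},0)$ is nondecreasing and satisfies
\begin{equation}\label{eq:weight}
1\le\omega\le\kappa,\qquad \|F(t,s)\|\le\omega(t)/\omega(s)\le e^{\kappa(t-s)}\quad(s\le t).
\end{equation}
The same construction works on any subinterval. For the time-reversed equation we use $\max(-k_{\lambda_{\min}},0)$ and obtain \eqref{eq:weight} with $\bar\kappa$ in place of $\kappa$. The solver estimates below use no other bound on $F$. They therefore hold on all subintervals and in both directions, with $\bar\kappa$ for $\kappa$ and with $h\le1/N$.

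We write $\omega_n=\omega(t_n)$. We always take $N\ge C(\kappa+L)$, with $\bar\kappa$ for backward runs. Then $Lh$ is as small as we need, and $\|F(t,s)\|\le2$ for $0\le t-s\le2ph$.

\paragraph{Interpolation.}
Every stencil consists of $p$ nodes that are at least $h$ apart and within $2ph$ of each time at which the interpolant is used. So the Lagrange basis polynomials are bounded by $C$ at those times, and the interpolation error for a $C^p$ function $f$ is at most $Ch^p\sup\|f^{(p)}\|$. For Hilbert-space-valued $f$, this follows from the scalar case by pairing with unit vectors.

\subsection{Proof of Proposition~\ref{prop:order}}

Let $I_n$ denote interpolation on the stencil of step $n$. Put $\mu_n=0$ for $n<2p$, and otherwise
\[
\mu_n(f)=\int_{t_n}^{t_{n+1}}F(t_{n+1},\tau)(I_nf-f)(\tau)\,d\tau-hF(t_{n+1},u_n)(I_nf-f)(u_n).
\]
For the plain scheme the last term vanishes, because $u_n$ is a node. Define
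\[
Z_m(f)=\sum_{n<m}F(t_m,t_{n+1})\mu_n(f).
\]
In the staged scheme, $I_n$ depends only on $\rho_0,\dots,\rho_{n-1}$. So if the $\rho_n$ are independent and uniform, and $f$ is independent of them, the $\mu_n(f)$ are martingale differences.

\begin{lemma}[Reduction to quadrature]\label{lem:reduce}
Let the initial point and the vector $(\rho_n)$ be independent, each either random or fixed. Write $\|\cdot\|$ for the $L^2$ norm, and suppose that $G(t)=R(t,y(t))$ satisfies Assumption~\ref{as:L2} for this initial point. Then $e_n=\hy_n-y(t_n)$ satisfies
\[
\max_n\frac{\|e_n\|}{\omega_n}\le Ce^{CL}\Bigl(Mh^{p+1}+\max_m\frac{\|Z_m(G)\|}{\omega_m}\Bigr).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: startup.}
Let $s_j=\sup_{\tau\le2ph}\|Q^{(j)}(\tau)-G(\tau)\|$. By variation of constants, the states used to form $Q^{(j+1)}$ have error at most $Chs_j$. Hence $s_{j+1}\le CMh^p+CLh\,s_j$. Since $s_0\le\sup\|G\|$ and $Lh$ is small,
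\[
s_p\le CMh^p+(CLh)^ps_0\le CMh^p .
\]

\textbf{Step 2: stage errors.}
Put $\delta_n=g_n-G(u_n)$ and
\[
\cE_n=\max_{k\le n}\frac{\|e_k\|}{\omega_k},\qquad
\Delta_n=\max_{k\le n}\ \sup_{\tau\in[t_k,t_{k+1}]}\frac{\|P_k(\tau)-G(\tau)\|}{\omega_k}.
\]
These are finite by induction on $n$. Variation of constants gives
\[
|Y_n(u_n)-y(u_n)|\le2|e_n|+2\int_{t_n}^{t_{n+1}}|P_n-G|\,d\tau,
\]
so $\|\delta_n\|\le2L\omega_n(\cE_n+h\Delta_n)$. For $n\ge2p$ we have $|P_n-I_nG|\le C\sum_k|\delta_k|$ throughout step $n$, where $k$ runs over the stencil. Step 1 and the monotonicity of $\omega$ now give $\Delta_n\le CMh^p+CL(\cE_n+h\Delta_n)$. Absorbing the last term yields
\begin{equation}\label{eq:stage}
\Delta_n\le C(Mh^p+L\cE_n),\qquad \max_{k\le n}\|\delta_k\|\le CL\omega_n(\cE_n+Mh^{p+1}).
\end{equation}

\textbf{Step 3: propagation.}
Subtracting the exact solution from the update gives
\[
e_{n+1}=F(t_{n+1},t_n)e_n+\mu_n(G)+r_n,\qquad
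\|r_n\|\le Ch\max_{k\le n}\|\delta_k\|+CMh^{p+1}\mathbf 1_{\{n<2p\}}.
\]
We unroll this recursion from $e_0=0$ and use \eqref{eq:weight} and \eqref{eq:stage}:
\[
\cE_m\le\max_j\frac{\|Z_j(G)\|}{\omega_j}+C(1+L)Mh^{p+1}+CLh\sum_{n<m}\cE_n .
\]
The discrete Gronwall inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Conditioning on the stages and using the interpolation bound gives $\|F(t_m,t_{n+1})\mu_n(G)\|\le C\omega_mMh^{p+1}$. The triangle inequality then gives $\|Z_m(G)\|\le C\omega_mMh^p$. For independent uniform stages the summands are orthogonal, so $\|Z_m(G)\|\le C\omega_mMh^{p+1/2}$. Now apply Lemma~\ref{lem:reduce}, with $\omega_N\le\kappa$ and $W_2\le\|e_N\|$.
\end{proof}

For the plain scheme and a fixed initial point, the same argument and \eqref{eq:stage} give
\begin{equation}\label{eq:dense}
\sup_t\bigl(|\hY_t-y(t)|+|\widehat G_t-G(t)|\bigr)\le AMN^{-p},
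\end{equation}
where $M$ now refers to that single trajectory.

\subsection{Certification and regularity of the solvers}

\begin{lemma}[Certified stages]\label{lem:cert}
Fix a trajectory with a known bound $M$. After $N^2+p^2$ evaluations one can specify a set $\cG\subset[0,1)^N$ of measure at least $1-1/(2N)$ with the following property. For every stage vector in $\cG$, the $N$-step staged scheme has terminal error at most $AMN^{-p-1/2}\sqrt{\log N}$.
\end{lemma}

\begin{proof}
Run the plain scheme with $N^2$ steps. By \eqref{eq:dense}, it produces a known function $\widetilde G$ with $\sup|\widetilde G-G|\le AMN^{-2p}$. Hence, for every stage vector and every $m$,
\[
|Z_m(\widetilde G)-Z_m(G)|\le AMN^{-2p}\le AMN^{-p-1}.
\]
Under uniform stages, $Z_m(\widetilde G)$ is a sum of at most $N$ martingale differences, each bounded by $b=AMN^{-p-1}$. Pinelis' inequality \cite[Theorem 3.5]{pinelis} states that such a sum in a Hilbert space has norm at least $r$ with probability at most $2e^{-r^2/(2Nb^2)}$. By a union bound over $m$, the set
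\[
\cG=\Bigl\{\rho:\ \max_m|Z_m(\widetilde G)|\le b\sqrt{2N\log(4N^2)}\Bigr\}
\]
has measure at least $1-1/(2N)$. It is determined by $\widetilde G$. Lemma~\ref{lem:reduce}, applied with a fixed $\rho\in\cG$, gives the error bound.
\end{proof}

\begin{lemma}[Spatial regularity]\label{lem:reg}
Under Assumption~\ref{as:holder}, each of the maps $\Phi_t$, $\Phi_t^{-1}$, $G(t;\cdot)$, $\hY_t$ and $\widehat G_t$ is $C^1$ on $\mathbb R^d$. Its derivative is bounded by $A$ and is $\alpha$-H\"older with constant $AH$.
\end{lemma}

\begin{proof}
We first prove a stability estimate. Run the linear operations of the plain scheme from an initial vector $U_0$. Replace each evaluation at a state $U$ by an arbitrary vector of norm at most $L|U|+b$. We claim that all states and polynomial values are bounded by $A(|U_0|+b)$.

The suprema $s_j$ of the startup polynomials satisfy $s_0=0$ and $s_{j+1}\le C(L|U_0|+b)+CLh\,s_j$. Thus $s_j\le C(L|U_0|+b)$. Let $U_n$ be the grid states and $w_m=\max_{n\le m}|U_n|/\omega_n$. The polynomial on step $n$ is bounded by $C(L\omega_nw_n+b)$. Therefore
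\[
w_m\le|U_0|+Ch\sum_{n<m}(Lw_n+b),
\]
and Gronwall's inequality proves the claim.

The scheme is a finite composition of $C^1$ maps. Its derivative in a unit direction satisfies the claim with $|U_0|=1$ and $b=0$. So all states are $A$-Lipschitz in $x$. Next compare the directional derivatives $U,U'$ at two initial points $x,x'$, with corresponding states $Y,Y'$. At each evaluation,
\[
DR(t,Y)U-DR(t,Y')U'=DR(t,Y)(U-U')+\bigl(DR(t,Y)-DR(t,Y')\bigr)U'.
\]
The claim applies to $U-U'$ with $U_0=0$ and $b=AH|x-x'|^\alpha$. This proves the lemma for $\hY_t$ and $\widehat G_t$.

For the exact flow, in either direction, apply the same two comparisons to the variational equation. There \eqref{eq:weight} and the continuous Gronwall inequality give $|U(t)|\le\bar\kappa e^L(|U_0|+b)$. The statement for $G$ follows from the chain rule.
\end{proof}

In particular, each map $f$ in Lemma~\ref{lem:reg} satisfies
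\begin{equation}\label{eq:fd}
\Bigl|\frac{f(x+sv)-f(x)}s-Df(x)v\Bigr|\le AHs^\alpha\qquad(|v|=1,\ s>0).
\end{equation}
Hence $D\hY_t(x)v$ and $D\widehat G_t(x)v$ can be computed to any prescribed accuracy with two runs of the plain scheme.

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We condition on $S$ until Step 6. Let $B'=B_{(1+1/d)S}$ and set
\begin{equation}\label{eq:params}
\vartheta=\frac1{A_1d},\qquad \zeta=\Bigl(\frac{\vartheta}H\Bigr)^{1/\alpha},\qquad \eta=\vartheta\zeta\min(1,S),\qquad
N_0=\Bigl\lceil A_2\Bigl(\frac{\sM(2S+1)}\eta\Bigr)^{1/p}\Bigr\rceil .
\end{equation}
Here $A_1,A_2$ are sufficiently large quantities of type $A$. In bounds of the form $A\vartheta$, $A\zeta$ or $A\eta$ below, $A$ does not depend on $A_1$. Note that $\eta\le\zeta\le\vartheta$, $\eta/\zeta\le\vartheta$ and $H\zeta^\alpha=\vartheta$.

By \eqref{eq:dense}, we can choose $A_2$ so that, for every $\ell\ge1$, the plain scheme with at least $\ell^{1/p}N_0$ steps has error at most $\eta/\ell$. This holds on every subinterval and in both directions, along any trajectory whose value at time $0$ lies in $B_{2S+1}$. From now on, $\hY$ and $\widehat G$ refer to the forward run with $N_0$ steps.

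\paragraph{Step 1: the proposal is close to the flow in $C^1$.}
Let $x\in B'\subset B_{2S}$, $J_t=D\Phi_t(x)$ and $\hJ_t=D\hY_t(x)$. The differences $\hY_t-\Phi_t$ and $\widehat G_t-G(t;\cdot)$ are bounded by $\eta$ on $B_{2S+1}$. So \eqref{eq:fd} with $s=\zeta$ gives
\[
\|\hJ_t-J_t\|+\|D\widehat G_t(x)-DR(t,\Phi_t(x))J_t\|\le4\eta/\zeta+AH\zeta^\alpha\le A\vartheta .
\]
Since $\|J_t^{-1}\|\le A$, the matrix $\hJ_t$ is invertible and $\|\hJ_t^{-1}-J_t^{-1}\|\le A\vartheta$. Also $|z(x)-x|\le A\eta$. Replacing $x$ by $z(x)$ therefore changes $D\Phi_t(x)$ and $DR(t,\Phi_t(x))$ by at most $AH\eta^\alpha\le A\vartheta$. We have $Dz(x)=D\Phi_T(z(x))^{-1}\hJ_T$, so for large $A_1$,
\begin{equation}\label{eq:close}
|z(x)-x|\le\frac{\min(1,S)}d,\qquad \|Dz(x)-I\|\le\frac12,\qquad \|\Lambda_t\|\le\frac1{16d}.
\end{equation}

The second bound makes $z$ injective on the convex set $B'$. For $w\in B_S$, the map $x\mapsto w+x-z(x)$ is a contraction of the closed ball of radius $S/d$ about $w$. Its fixed point shows that $z(B')\supset B_S$.

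Finally, $\hJ_t$ is absolutely continuous in $t$, with $\hJ_0=I$ and $\partial_t\hJ_t=K_t\hJ_t+D\widehat G_t(x)$. Hence
\begin{align*}
\log\det\hJ_T&=\int_0^T\tr\bigl(K_t+D\widehat G_t(x)\hJ_t^{-1}\bigr)\,dt,\\
\log\det D\Phi_T(z)&=\int_0^T\tr\bigl(K_t+DR(t,\Phi_t(z))\bigr)\,dt.
\end{align*}
Subtracting proves \eqref{eq:liouville}. In particular, $\det Dz\ge e^{-1}$ on $B'$.

\paragraph{Step 2: the boundary test.}
The point $\hY_T(x)$ lies on the trajectory that starts at $z=z(x)\in B_{2S+1}$. For $k=1,2,\dots$, run the plain scheme backward from $\hY_T(x)$ with $\lceil2^{k/p}N_0\rceil$ steps. This gives $z_k$ with $|z_k-z|\le2^{-k}\eta$. Stop at the first $k$ for which $\bigl||z_k|-S\bigr|>2^{-k}\eta$. At that point the sign of $|z|-S$ is known.

The test continues past level $k$ only if $\bigl||z|-S\bigr|\le2^{1-k}\eta\le2^{-k}S/d$. When $x$ is uniform on $B'$, the point $z$ has density at most $e/|B'|$. So this event has probability at most
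\[
e\bigl[(1+2^{-k}/d)^d-(1-2^{-k}/d)^d\bigr]\le C2^{-k}.
\]
Since $p\ge2$, the expected cost is at most $CN_0\sum_k2^{-k}2^{k/p}\le CN_0$.

\paragraph{Step 3: the numerical part of $\Lambda_t$.}
Fix $x\in B'$, $t\in(0,T)$ and a coordinate vector $\mathbf e_i$. For each $k\ge1$ we compute deterministically, at cost $AkN_0$, a number $a_k$ with
\begin{equation}\label{eq:ak}
\bigl|a_k-(D\widehat G_t(x)\hJ_t^{-1})_{ii}\bigr|\le2^{-k}\vartheta .
\end{equation}

Let $\Psi$ be the plain scheme run backward from time $t$ to time $0$ with $N_0$ steps. Define $\Gamma(0)=0$ and
\[
\Gamma(w)=\frac{|w|}\zeta\Bigl[\Psi\Bigl(\hY_t(x)+\zeta\frac w{|w|}\Bigr)-\Psi\bigl(\hY_t(x)\bigr)\Bigr].
\]
Both arguments of $\Psi$ lie on trajectories that start within $A\zeta\le1$ of $x$. So $\Psi$ is within $\eta$ of $\Phi_t^{-1}$ at both. By \eqref{eq:fd}, Lemma~\ref{lem:reg} and Step 1, we get $|\Gamma(w)-\hJ_t^{-1}w|\le A\vartheta|w|$. Thus $|\hJ_t\Gamma(w)-w|\le|w|/(4d)$ for large $A_1$.

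We now solve $\hJ_tv=\mathbf e_i$ by iterative refinement, starting at $v_0=0$. Use \eqref{eq:fd} to compute $w_j$ within $(2d)^{-j}/(8d)$ of $r_j=\mathbf e_i-\hJ_tv_j$, and set $v_{j+1}=v_j+\Gamma(w_j)$. Then
\[
r_{j+1}=(r_j-w_j)+\bigl(w_j-\hJ_t\Gamma(w_j)\bigr),
\]
and induction gives $|r_j|\le(2d)^{-j}$. Each iteration costs $CN_0$. After $j=k+1+\lceil\log_2(AA_1)\rceil$ iterations, $D\widehat G_t(x)v_j$ is within $2^{-k-1}\vartheta$ of $D\widehat G_t(x)\hJ_t^{-1}\mathbf e_i$. One more finite difference gives $a_k$.

\paragraph{Step 4: a bounded unbiased estimator.}
Let $\beta=d\,(\Lambda_t)_{ii}$, so that $|\beta|\le1/16$. Put $\gamma=\alpha_*/\alpha$. For $k\ge1$, define
\[
\eta_k=2^{-k/\alpha}\eta,\qquad n_k=\lceil A_3k2^{\gamma k}N_0\rceil,
\]
where $A_3$ is another large quantity of type $A$. Let $y_k$ be the output of the staged scheme with $n_k$ steps and uniform stages, run backward from $(T,\hY_T(x))$ to time $t$. Let $\cG_k$ be the set of Lemma~\ref{lem:cert} for this run. We have
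\[
\log n_k\le CA_3kN_0,\qquad n_k^{p+1/2}\ge(A_3kN_0)^{p+1/2}2^{k/\alpha}.
\]
So on $\cG_k$,
\[
|y_k-\Phi_t(z)|\le A\,\sM(2S+1)(A_3N_0)^{-p}2^{-k/\alpha}\le\eta_k .
\]
Define
\[
V_k=d\Bigl(a_k-\frac{R_i(t,y_k+\eta_k\mathbf e_i)-R_i(t,y_k)}{\eta_k}\Bigr).
\]
On $\cG_k$, the difference quotient is within $H(2\eta_k)^\alpha\le2^{1-k}\vartheta$ of $\partial_iR_i(t,\Phi_t(z))$. With \eqref{eq:ak} and $A_1\ge48$, this gives
\begin{equation}\label{eq:Vk}
|V_k-\beta|\le2^{-k}/16\quad\text{on }\cG_k .
\end{equation}
Set $V_0=0$ and $n_0=n_1$, and let $\cG_0$ be the sure event. Then \eqref{eq:Vk} also holds for $k=0$. The numbers $\beta_k=\E[V_k\mid\cG_k]$ satisfy $\beta_0=0$ and $|\beta_k-\beta|\le2^{-k}/16$.

For $k\ge0$, draw independent stage vectors for levels $k$ and $k+1$. Let $U_k$ be $V_{k+1}-V_k$ clipped to $[-2^{-k}/8,\,2^{-k}/8]$. Call the pair of stage vectors \emph{good} if it lies in $\cG_k\times\cG_{k+1}$, and \emph{bad} otherwise. A bad pair has probability $\pi_k\le1/n_k$. By \eqref{eq:Vk}, no clipping occurs on good pairs. Hence
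\begin{equation}\label{eq:debias}
\beta_{k+1}-\beta_k=\E[U_k\mid\text{good}]
=\E U_k+\pi_k\bigl(\E[U_k\mid\text{good}]-\E[U_k\mid\text{bad}]\bigr),
\end{equation}
where the last term is zero if $\pi_k=0$.

The estimator $\Xi$ chooses one of the following branches. The first two are indexed by $k\ge0$.
\begin{enumerate}
\item[(a)] With probability $2^{-k-2}$, draw $U_k$ and return $2^{k+2}U_k$. This does not require knowing $\cG_k$ or $\cG_{k+1}$.
\item[(b)] With probability $2^{-k-2}/n_k$, determine $\cG_k$, $\cG_{k+1}$ and $\pi_k$ by Lemma~\ref{lem:cert}. If $\pi_k=0$, return $0$. Otherwise draw one pair conditioned to be good and one conditioned to be bad. Compute the corresponding values $U_k^{\rm g}$ and $U_k^{\rm b}$, and return $2^{k+2}n_k\pi_k(U_k^{\rm g}-U_k^{\rm b})$.
\item[(c)] With the remaining probability, return $0$.
\end{enumerate}
The probabilities in (a) and (b) sum to at most $1$, and $|\Xi|\le1$ in every branch. By \eqref{eq:debias},
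\[
\E\,\Xi=\sum_{k\ge0}(\beta_{k+1}-\beta_k)=\beta .
\]
Branch (a) costs at most $An_{k+1}$, and branch (b) at most $An_{k+1}^2$. Since $n_{k+1}\le Cn_k$, the expected cost of $\Xi$ is at most
\begin{equation}\label{eq:cost}
AN_0\sum_{k\ge0}(k+1)2^{(\gamma-1)k}.
\end{equation}
If $\alpha>\alpha_*$, then $\gamma<1$ and this is at most $AN_0$.

\paragraph{Step 5: the accepted point has the right law.}
Given $x$, a trial of the volume test succeeds with probability $\frac12+\frac1{2T}\int_0^T\tr\Lambda_t\,dt$. By the Poisson generating function and \eqref{eq:liouville}, all trials succeed with probability $e^{-T}\det Dz(x)$. For bounded measurable $f$, Step 1 and a change of variables give
\[
\E\bigl[f(z(x))\mathbf 1_{\rm accept}\bigr]
=\frac{e^{-T}}{|B'|}\int_{B'}f(z(x))\mathbf 1_{\{|z(x)|\le S\}}\det Dz(x)\,dx
=\frac{e^{-T}}{|B'|}\int_{B_S}f(w)\,dw .
\]
So each attempt is accepted with probability $e^{-T}(1+1/d)^{-d}\ge e^{-2}$, and the accepted $z$ is uniform on $B_S$. The attempts are independent and identically distributed given $S$. By Steps 2 and 4 and Wald's identity, $\E[\NFE\mid S]\le AN_0$.

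\paragraph{Step 6: averaging over the radius.}
The density of $S$ is proportional to $s^{d+1}e^{-s^2/2}$. The accepted $z$ therefore has density proportional to
\[
\int_{|z|}^\infty se^{-s^2/2}\,ds=e^{-|z|^2/2}.
\]
Hence the output $\hY_T(x)=\Phi_T(z)$ has law $q_T^\theta$.

For the cost, \eqref{eq:params} gives
\[
N_0\le A\bigl(d^{1+1/\alpha}H^{1/\alpha}\,\sM(2S+1)(1+1/S)\bigr)^{1/p}.
\]
As functions of $S$, $\sM(2S+1)$ is nondecreasing and $1+1/S$ is decreasing, so they are negatively correlated. Also $\E S^{-1}\le(\E S^{-2})^{1/2}=d^{-1/2}$. Their product thus has mean at most $2\overline M$. Jensen's inequality gives $\E[\NFE]\le AN_*$, which proves (i).

\paragraph{Step 7: truncation.}
For (ii), let $k_0=\lceil\log_2(1/\varepsilon)\rceil$, and let every branch with $k\ge k_0$ return $0$ at no cost. Then $\E\,\Xi=\beta_{k_0}$, which is within $\varepsilon/16$ of $\beta$. The acceptance probability of each $x$ changes by a factor between $e^{-\varepsilon/16}$ and $e^{\varepsilon/16}$. Given $S$, the density of the accepted point therefore changes by a factor between $e^{-\varepsilon/8}$ and $e^{\varepsilon/8}$. This gives $\TV\le\varepsilon$. Since $\gamma\ge1$, the sum in \eqref{eq:cost} restricted to $k<k_0$ is at most $k_0^22^{(\gamma-1)k_0}$. The cost bound follows as in Steps 5 and 6. \qed

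\subsection{Proof of Theorem~\ref{thm:lower}}

The residuals below depend on and act on the first coordinate only, so we use scalar notation. Let $\sigma(t)^2=(1-t)^2+t^2$ and take $R(t,y)=\sigma(t)V(t,y/\sigma(t))$. Then $w=y/\sigma$ solves $\dot w=V(t,w)$. The function $\sigma$ is smooth, lies in $[2^{-1/2},1]$, and equals $1$ at both endpoints.

Fix a small constant $a\in(0,1/16]$, depending only on $p$ and $\alpha$. Let $n$ be large, and let $\nu\ge1$ be an integer with $\nu-1\le\alpha n/3$. The scale index $k$ runs over $\{n,\dots,n+\nu-1\}$. Put $b_k=a2^{-k\alpha}$ and $\ell_k=\log(16/b_k)$. Let $m_k$ be the largest integer such that
\begin{equation}\label{eq:mk}
(a/\nu)^2m_k^{-2p-1}\ge4\cdot4^{-k}\ell_k .
\end{equation}
For large $n$ we have $m_k\ge c\,\bigl(4^k/(\nu^2\ell_k)\bigr)^{1/(2p+1)}$.

\paragraph{Step 1: the instances.}
On $[0,\frac12]$ the flow creates ripples. Let
\[
\Theta(x)=a\sum_k2^{-k(1+\alpha)}\sin(2^kx).
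\]
Then $|\Theta|\le2a2^{-n(1+\alpha)}$ and $|\Theta'|\le Ca$; note that $\alpha=0$ forces $\nu=1$. If $\alpha>0$, then $\Theta'$ is $\alpha$-H\"older with constant $Ca$. Indeed, $\alpha\le\alpha_*<1$, so $\sum_k2^{-k\alpha}\min(2,2^kr)\le Cr^\alpha$.

Let $\chi$ be smooth and nondecreasing from $0$ to $1$, with $\chi'$ compactly supported in $(0,\frac12)$. For small $a$, the map $x\mapsto x+\chi(t)\Theta(x)$ has a $2$-Lipschitz inverse. Define $V$ by
\[
V\bigl(t,x+\chi(t)\Theta(x)\bigr)=\chi'(t)\Theta(x).
\]
The trajectories are $w(t)=x+\chi(t)\Theta(x)$. The derivative $\partial_wV=\chi'\Theta'/(1+\chi\Theta')$ is bounded by $Ca$, and for $\alpha>0$ it is $\alpha$-H\"older with constant $Ca$.

On $[\frac12,1]$ the flow is a translation. Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=2$. For signs $\xi_{kj}\in\{\pm1\}$, set
\[
V(t,w)=\frac a\nu\sum_km_k^{-p}\sum_{j=1}^{m_k}\xi_{kj}\,\psi\bigl(m_k(2t-1)-j+1\bigr).
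\]
Along every trajectory, $G=\sigma V$ is smooth in $t$, and its derivatives up to order $p$ are bounded by $Ca$. So all these problems belong to $\mathcal C_{p,\alpha}$ when $a$ is small. The terminal value is
\[
Y=X+\Theta(X)+s,\qquad s=\sum_kh_k\sum_{j=1}^{m_k}\xi_{kj},\qquad h_k=\frac a\nu m_k^{-p-1}.
\]

\paragraph{Step 2: the target correlates with a wave.}
Let $f_k(y)=\cos(2^k(y-s))$. Since $k\le n(1+\alpha/3)$, we have $k(2+\alpha)\le2n(1+\alpha)$. This gives $(2^k\Theta)^2\le4ab_k$. By Taylor's formula,
\[
f_k(Y)\le\cos(2^kX)-2^k\Theta(X)\sin(2^kX)+2ab_k .
\]
For all scales $j,k$, the Gaussian characteristic function gives
\[
|\E\cos(2^kX)|\le e^{-4^n/2},\qquad
\bigl|\E\sin(2^jX)\sin(2^kX)-\tfrac12\mathbf 1_{\{j=k\}}\bigr|\le e^{-4^n/2}.
\]
The coefficients of $2^k\Theta$ sum to at most $1$. Hence, for large $n$ and every choice of signs,
\begin{equation}\label{eq:corr}
\E f_k(Y)\le-\tfrac12b_k+2ab_k+2e^{-4^n/2}\le-\tfrac14b_k .
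\end{equation}

\paragraph{Step 3: a short run cannot find the phase.}
Choose the signs independently and uniformly. At each query, give the sampler the sign of the bump whose time interval contains the query time, one sign for each scale. These signs determine $R(t,\cdot)$. We may assume that the sampler stops almost surely, since otherwise its cost is infinite.

Condition on the sampler's internal randomness and on all the signs it has received when it stops. This fixes its output $\widehat Y$ and its NFE, while the other signs remain independent and uniform. If $\NFE\le m_k/2$, at least $m_k/2$ signs of scale $k$ are unseen. Maximality in \eqref{eq:mk} gives $(2^kh_k)^2\le C\ell_k/m_k$, so $2^kh_k\le\pi/2$ for large $n$. The conditional mean of $f_k(\widehat Y)$ then has absolute value at most
\[
\cos(2^kh_k)^{m_k/2}\le\exp\bigl(-4^km_kh_k^2/4\bigr)\le e^{-\ell_k}=b_k/16 .
\]
Consequently $|\E f_k(\widehat Y)|\le\Prob(\NFE>m_k/2)+b_k/16$.

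The function $f_k$ is $2^k$-Lipschitz and bounded by $1$. Suppose that on every instance the sampler has $W_1$ error at most $2^{-k}b_k/16$, or total variation error at most $b_k/32$. Then $|\E f_k(\widehat Y)-\E f_k(Y)|\le b_k/16$, and \eqref{eq:corr} gives
\begin{equation}\label{eq:tail}
\Prob(\NFE>m_k/2)\ge b_k/8 .
\end{equation}
This probability is averaged over the signs. The cost of the sampler is at least the corresponding average of its NFE.

\paragraph{Step 4: a single scale.}
Take $\nu=1$. By \eqref{eq:tail}, the cost is at least
\[
m_nb_n/16\ge c\,2^{n(\alpha_*-\alpha)}(1+\alpha n)^{-1/(2p+1)}.
\]
For (i), take the largest $n$ with $2^{-n}b_n/16\ge\varepsilon$. For (ii), take the largest $n$ with $b_n/32\ge\varepsilon$. For an exact sampler every large $n$ is allowed, which proves (iii) when $\alpha<\alpha_*$.

\paragraph{Step 5: the critical case.}
Let $\alpha=\alpha_*$ and $\nu=\lfloor\alpha n/3\rfloor+1$. Since $\nu^2\ell_k\le Cn^3$, we have
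\[
m_k/2\ge r_k:=c\,2^{k\alpha}n^{-3/(2p+1)}.
\]
An exact sampler satisfies \eqref{eq:tail} at all $\nu$ scales, under the same distribution of signs. Therefore
\[
\E[\NFE]\ge\sum_k(r_k-2^{-\alpha}r_k)\,\Prob(\NFE>r_k)\ge c\,\nu\,n^{-3/(2p+1)}\ge c\,n^{1-3/(2p+1)}.
\]
For $p\ge2$ the right side tends to infinity with $n$. This completes the proof of (iii). \qed

\end{document}
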